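\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\bs}{\mathsf{b}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Pb}{\mathbb{P}_{\mathsf{b}}}
\newcommand{\Pt}{\tilde{\mathbb{P}}}
\newcommand{\UB}{\mathrm{UB}}
\newcommand{\UCL}{\mathrm{UB}^{\mathrm{CL}}}
\newcommand{\tow}{\tau_{\mathrm{o}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sd}{sd}
\allowdisplaybreaks

\begin{document}

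\title{\bf\Large Sharp Sensitivity Analysis via Dual Percentile Bootstrap when Both Unconfoundedness and Overlap May Fail}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robust marginal sensitivity model of Cui and Li (2025) limits unmeasured confounding for most units and lets the others have any treatment probability, including zero or one. Their confidence bounds for the overlap-weighted treatment effect need an enlarged sensitivity parameter and a Bonferroni correction, and they left a sharp analysis as an open problem. We solve this problem. The identified set is an interval whose endpoints are given by a convex dual problem, in which the multiplier depends on the unobserved propensity score as well as on the covariates. For a broad class of distributions, the existing bound stays a fixed distance from the sharp one whichever covariate functions are balanced. Without the enlargement, its coverage can be arbitrarily close to zero. We propose a dual percentile bootstrap that is valid at the stated sensitivity parameters, needs no Bonferroni correction, and converges to the sharp bound without any model or smoothness condition for the outcome. When outcomes are continuous and the dual problem has a solution in the working class, the bound converges at the root-$n$ rate and has exact asymptotic coverage. A full-sample version is then efficient whenever the sharp bound is pathwise differentiable.
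\end{abstract}

{\bf Keywords}: extreme confounding; overlap weights; partial identification; duality; semiparametric efficiency

\section{Introduction}

An observational comparison has a causal interpretation when all confounders are measured and every unit could have received either treatment \citep{RR83}. A single strong unmeasured confounder can defeat both requirements, since it may all but determine the treatment of some units. A sensitivity analysis reports the effects that remain compatible with the data under limited departures of this kind. Ideally it reports those effects and no others, because any excess width makes a study look more fragile than it is.

For the marginal sensitivity model of \citet{Tan06}, which bounds the confounding of every unit by an odds ratio $\Lambda$, this goal has been reached for the average treatment effect. \citet{ZSB19} gave percentile bootstrap intervals, \citet{DG23} made them sharp by balancing a conditional quantile of the outcome, and \citet{DGK25} obtained efficient estimators that stay valid when that quantile is misspecified. In a different direction, \citet{BK22} allowed a fraction of the units to be arbitrarily confounded.

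\citet{CL25} combined the two relaxations. Their model imposes the bound $\Lambda$ on all but a fraction $\delta$ of the units, and their estimand is the overlap-weighted effect of \citet{LMZ18}. Their main inferential result (Theorem 4 and Corollary 1 there) is an upper confidence bound of level $1-\alpha-\zeta$. It is the $1-\alpha$ bootstrap quantile of a program that is run with some $\Lambda'>\Lambda$ and with $\delta$ raised to a binomial quantile determined by $\zeta$. They ask whether a sharp analysis in the sense of \citet{DG23} is possible. The available sharpness results do not answer this even for $\delta=0$, because the overlap weights depend on the unobserved propensity score.

In this paper, we give the sharp analysis and strengthen the confidence statement. Theorem \ref{thm:id} determines the identified set. Theorem \ref{thm:gap} and Proposition \ref{prop:fail} show that the existing procedure cannot be repaired by tuning: richer covariate balance does not make it sharp, and setting $\Lambda'=\Lambda$ can destroy its coverage. Our main result, Theorem \ref{thm:main}, gives a bound of level $1-\alpha$ that uses $\Lambda$ and $\delta$ as stated and converges to the sharp endpoint. Theorem \ref{thm:exact} adds exact coverage and efficiency under a regularity condition, which Proposition \ref{prop:prim} verifies for stratified data with bounded continuous outcomes.

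Several of our tools come from earlier work. Dual descriptions of moment models with latent variables are due to \citet{EGH10}, \citet{BMM11} and \citet{Sch14}. \citet{IH23} learn dual variables for sensitivity analysis by empirical risk minimization. The idea of learning a dual variable on one subsample and relying on weak duality on another is taken from \citet{JLS23}, and that of maximizing inside the percentile bootstrap from \citet{ZSB19}. We treat the ratio defining the estimand as in \citet{Din67}, a device that \citet{JLS23} and \citet{SKK26} apply to effects in principal strata. Our contribution is the dual problem for the overlap-weighted effect and its analysis. The coverage guarantee allows that problem to have many solutions or none, and to be nondifferentiable in the estimated propensity score.

\section{Framework and notation}

\subsection{Data, estimand, and sensitivity model}

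Let $X\in\mathbb{R}^d$ be the covariates, $U$ an unmeasured confounder, $Z\in\{0,1\}$ the treatment, and $Y=Y(Z)$ the observed one of the potential outcomes $Y(1),Y(0)$. We observe independent copies of $O=(X,Z,Y)$. Write $P$ for the law of $O$ and $Pf=\E f(O)$, and assume $0<P(Z=1)<1$. With $e_\star=\Pr(Z=1\mid X,U)$, the overlap-weighted effect is
\[
\tow=\frac{\E[e_\star(1-e_\star)\{Y(1)-Y(0)\}]}{\E\{e_\star(1-e_\star)\}} .
\]
We fit the working model $e(x;\beta)=\expit\{\beta^\top s(x)\}$, where $\expit=\logit^{-1}$. The model may be misspecified. The following is part of Condition 1 of \citet{CL25}.

\begin{condition}\label{c:mom}
$\E Y^4<\infty$ and $\E\|s(X)\|^4<\infty$. The expected logistic log-likelihood has a maximizer $\beta_0$, and $J=\E[e(X;\beta_0)\{1-e(X;\beta_0)\}s(X)s(X)^\top]$ is nonsingular.
\end{condition}

For $w$ in the compact space $\cW=[-\infty,\infty]$, put $p_\beta(x,w)=\expit\{\beta^\top s(x)+w\}$ and $p=p_{\beta_0}$. Define $W^\star$ by $e_\star=p(X,W^\star)$. Fix $\Lambda_z\in[1,\infty)$ and $\delta_z\in[0,1]$ for $z=0,1$, excluding the vacuous case $\delta_1=\delta_0=1$. The next assumption combines Assumptions 2 and 5 of \citet{CL25}.

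\begin{assumption}[Robust marginal sensitivity model]\label{a:model}
$Z$ is independent of $(Y(1),Y(0))$ given $(X,U)$, and $\Pr(|W^\star|>\log\Lambda_z\mid Z=z)\le\delta_z$ for $z=0,1$.
\end{assumption}

We call a unit with $|W^\star|>\log\Lambda_Z$ exceptional. We discuss upper bounds only. Lower bounds follow on replacing $Y$ by $-Y$ throughout.

\subsection{The augmented percentile bootstrap}\label{sec:cl}

Let $\Pn$ be the empirical law of $O_1,\ldots,O_n$. Let $\Pb$ be that of a bootstrap sample containing $k_{\bs i}$ copies of unit $i$, and $\hat\beta_\bs$ the logistic estimate from this sample. Estimates are set to zero when they do not exist.

\citet{CL25} choose a vector $g(X)$ of covariate functions, give unit $i$ the weight $k_{\bs i}|Z_i-p_{\hat\beta_\bs}(X_i,w_i)|$, and maximize over $w_1,\ldots,w_n\in\cW$ the difference between the weighted mean outcomes of the treated and control groups. The weighted means of $g$ must agree in the two groups. Among the $n_z$ units of group $z$, the number with $|w_i|>\log\Lambda_z'$ may not exceed the $\sqrt{1-\zeta}$ quantile of $\text{Binomial}(n_z,\delta_z)$. Let $\UCL_\alpha$ be the $1-\alpha$ bootstrap quantile of the maximum. They prove that
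\begin{equation}\label{eq:cl}
\limsup_{n\to\infty}\Pr(\tow>\UCL_\alpha)\le\alpha+\zeta\qquad\text{if }\Lambda_1'>\Lambda_1\text{ and }\Lambda_0'>\Lambda_0 .
\end{equation}

\section{Sharp identification of the overlap-weighted effect}

\subsection{The identified set and its dual}

Let $\cK$ be the set of laws $Q$ of $(O,W)$, with $W\in\cW$, under which $O\sim P$. Let $\cQ$ consist of those $Q\in\cK$ that satisfy
\begin{equation}\label{eq:Q}
\E_Q(Z\mid X,W)=p(X,W),\qquad Q(|W|>\log\Lambda_z\mid Z=z)\le\delta_z\quad(z=0,1).
\end{equation}
We call the first requirement calibration. It says that the overlap weights balance every function of $(X,W)$, whereas the program in Section \ref{sec:cl} balances functions of $X$ only. Define
\[
\kappa(Q)=\tfrac12\E_Q|Z-p(X,W)|,\qquad \tau(Q)=\E_Q[\{Z-p(X,W)\}Y]/\kappa(Q).
\]

A \emph{multiplier} is a triple $\eta=(m,\lambda_1,\lambda_0)$, where $\lambda_z\ge0$ and $m(x,w)$ is bounded, measurable in $x$ and continuous in $w\in\cW$. Put $|\eta|=\sup|m|+|\lambda_1|+|\lambda_0|$. A linear space of such functions $m$ is \emph{rich} if it is dense among all of them for the seminorm $\E\sup_w|m(X,w)|$. With $B_z(w)=\I\{|w|>\log\Lambda_z\}-\delta_z$ and $p_\beta=p_\beta(x,w)$, define
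\begin{align*}
\phi(o,w;t,\eta,\beta)&=(z-p_\beta)\{y-t(z-\tfrac12)-m(x,w)\}-\lambda_1p_\beta B_1(w)-\lambda_0(1-p_\beta)B_0(w),\\
\psi_{t,\eta,\beta}(o)&=\max_{w\in\cW}\phi(o,w;t,\eta,\beta),\qquad F(t,\eta)=P\psi_{t,\eta,\beta_0}.
\end{align*}
The maximum exists because $\phi$ is upper semicontinuous in $w$. The function $\psi$ involves observed variables only. It is jointly convex in $(t,\eta)$ and nonincreasing in $t$.

\begin{theorem}\label{thm:id}
Suppose that Assumption \ref{a:model} holds and $\E|Y|<\infty$.
\begin{enumerate}
\item[(i)] The values of $\tow$ under the full-data laws that satisfy Assumption \ref{a:model} and induce $P$ form the set $\{\tau(Q):Q\in\cQ\}$, which is a compact interval $[\tau^-,\tau^+]$. Moreover, $\kappa_{\min}\equiv\min_{Q\in\cQ}\kappa(Q)>0$.
\item[(ii)] For every $t\in\mathbb{R}$, with $m$ ranging over any rich space,
\begin{equation}\label{eq:dual}
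\inf_\eta F(t,\eta)=V(t)\equiv\max_{Q\in\cQ}\kappa(Q)\{\tau(Q)-t\}.
\end{equation}
Consequently, $\tau^+$ is the unique root of $t\mapsto\inf_\eta F(t,\eta)$.
\end{enumerate}
\end{theorem}

In \eqref{eq:dual}, the combinatorial choice of the exceptional units is replaced by two prices $\lambda_1,\lambda_0$ and a scalar maximization for each unit. The proof does not use the logistic form. The theorem therefore also holds when $W^\star$ is measured from any other function of $X$ with values in $(0,1)$, such as the nonparametric propensity score.

\subsection{Consequences for the augmented percentile bootstrap}

In \citet{DG23}, balancing one well-chosen covariate function in each group gives sharp bounds. Here no choice of covariate functions does so.

\begin{theorem}\label{thm:gap}
Suppose that Assumption \ref{a:model} and Condition \ref{c:mom} hold, the logistic model is correct, $\delta_1>0$, and $P(Y>y\mid X,Z=1)>0$ almost surely for every $y$. There is a constant $\tau^\dagger>\tau^+$ such that $\Pr(\UCL_\alpha\ge\tau^\dagger)\to1$ for every $g$ with a finite positive definite covariance matrix, all $\alpha,\zeta\in(0,1)$, and all fixed $\Lambda_z'\ge\Lambda_z$ with $\Lambda_1'>1$.
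\end{theorem}

The theorem covers, for example, all conditionally Gaussian outcomes. The gap arises because covariate balance lets the program assign propensity score zero to units that were in fact treated.

\citet{CL25} suggest taking $\Lambda_z'=\Lambda_z$ in applications, while cautioning that \eqref{eq:cl} does not cover this choice. The caution is warranted.

\begin{proposition}\label{prop:fail}
Fix $\Lambda>1$, $\alpha\in(0,1)$ and $\epsilon>0$. Let $\Lambda_z'=\Lambda_z=\Lambda$, $\delta_z=0$, $g(x)=x$ and $s(x)=(1,x^\top)^\top$. There is a distribution with bounded variables and a correct logistic model that satisfies all other hypotheses of \eqref{eq:cl}, yet has $\limsup_{n}\Pr(\tow\le\UCL_\alpha)\le\epsilon$.
\end{proposition}

In this example the value of the program has a kink at the true distribution, a familiar cause of bootstrap failure \citep{FS19}. The procedure below avoids the problem by holding the multiplier fixed across bootstrap samples.

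\section{Dual percentile bootstrap confidence bounds}

\subsection{Validity with an arbitrary multiplier}

Split the data into an inference sample $O_1,\ldots,O_n$ and a training sample of size $N$, with $N/n$ bounded away from zero and infinity. The training fraction can be any small constant. Obtain a multiplier $\hat\eta$ from the training sample. For each bootstrap draw from the inference sample, compute
\begin{equation}\label{eq:boot}
\hat\tau_\bs=\sup\{t:\Pb\psi_{t,\hat\eta,\hat\beta_\bs}\ge0\}.
\end{equation}
Our bound $\UB_\alpha$ is the $1-\alpha$ bootstrap quantile of $\hat\tau_\bs$. Each draw needs a logistic fit, scalar maximizations and a monotone root search, but no linear or integer program.

We need the outcome to be nondegenerate. Let $S=(2Z-1)Y$, and let $\bar S\le\infty$ be the upper endpoint of the conditional support of $S$ given $(X,Z)$.

\begin{condition}\label{c:nd}
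$P(S<\bar S\mid Z=z)>\delta_z$ for at least one $z\in\{0,1\}$.
\end{condition}

This condition takes the place of the positive asymptotic variance assumed in Theorems 1 and 2 of \citet{CL25}. It is automatic for continuous outcomes. For a binary outcome with $0<P(Y=1\mid X,Z)<1$, it asks that $P(Y=0\mid Z=1)>\delta_1$ or $P(Y=1\mid Z=0)>\delta_0$.

\begin{theorem}\label{thm:valid}
Suppose that Assumption \ref{a:model} and Conditions \ref{c:mom} and \ref{c:nd} hold. Let $\hat\eta$ be any multiplier that is independent of the inference sample and has $|\hat\eta|=o_P(n^{1/4})$. Then, for every $\alpha\in(0,1)$,
\[
\limsup_{n\to\infty}\Pr(\tau^+>\UB_\alpha)\le\alpha .
\]
If also $F(\tau^+,\hat\eta)=o_P(1)$, then $\UB_\alpha-\tau^+=O_P\{F(\tau^+,\hat\eta)+(1+|\hat\eta|)n^{-1/2}\}$.
\end{theorem}

A poor multiplier thus costs length but not coverage. No term $\zeta$ appears, because the sampling variation in the number of exceptional units is part of the statistic being resampled.

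\subsection{Learning the multiplier}

We search for $m$ in a space $\cM$ with the following property.

\begin{condition}\label{c:class}
$\cM$ is a rich space with a norm $\|m\|\ge\sup|m|$. In the supremum norm, its unit ball is compact and has log covering numbers $O(\epsilon^{-\nu})$ for some $\nu<2$.
\end{condition}

This restricts the analyst's choice and not the data, since one space works for every $P$. Let $v_1,v_2,\ldots$ list the indicators of the rectangles in $\mathbb{R}^d$ with rational corners. For a function $a$ on $[0,1]$, let $\|a\|_{\mathrm{BL}}$ be its supremum norm plus its Lipschitz constant. Take the space with unit ball
\begin{equation}\label{eq:M}
\Big\{(x,w)\mapsto\sum_{j\ge1}v_j(x)\,a_j(\expit w):\ \|a_j\|_{\mathrm{BL}}\le j^{-3}/2\text{ for all }j\Big\}.
\end{equation}
It is rich because it contains every $v_j(x)a(\expit w)$ with $a$ Lipschitz. The ball is a continuous image of a product of compact sets. Covering $a_j$ to accuracy $\epsilon j^{-3/2}/3$ bounds the log covering number by a multiple of $\sum_jj^{-3/2}/\epsilon$, so $\nu=1$.

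Write $\|\eta\|=\|m\|+\lambda_1+\lambda_0$. Let $\Pt$ and $\tilde\beta$ be the empirical law and the logistic estimate of the training sample. Let $(\hat t,\hat\eta)$ solve the following convex program over $t\in\mathbb{R}$ and $\eta\in\cM\times[0,\infty)^2$:
\begin{equation}\label{eq:train}
\min\ t\qquad\text{subject to}\qquad L(t,\eta)\equiv\Pt\psi_{t,\eta,\tilde\beta}+N^{-1/2}\|\eta\|^2\le0 .
\end{equation}

\begin{theorem}\label{thm:main}
Suppose that Assumption \ref{a:model} and Conditions \ref{c:mom} and \ref{c:class} hold. Then \eqref{eq:train} has a solution with probability tending to one, and the following statements hold.
\begin{enumerate}
\item[(i)] $\hat t\to\tau^+$ in probability, and $\Pr(\tau^+\le\hat t+N^{-1/3})\to1$.
\item[(ii)] If Condition \ref{c:nd} also holds, then for every $\alpha\in(0,1)$ the bound computed from $\hat\eta$ satisfies
\[
\limsup_{n\to\infty}\Pr(\tow>\UB_\alpha)\le\alpha\qquad\text{and}\qquad\UB_\alpha\to\tau^+\text{ in probability}.
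\]
\end{enumerate}
\end{theorem}

Part (ii) improves on \eqref{eq:cl} in three ways: $\Lambda_z$ is not enlarged, the error bound is $\alpha$ instead of $\alpha+\zeta$, and the limit is the sharp bound. No valid procedure has a smaller limit, since $\tau^+$ is the true effect under a law that the data cannot distinguish from the actual one. Part (i) supplies a valid and sharp bound when Condition \ref{c:nd} fails. \citet{Vor25} gives one-sided guarantees of that kind for generalized transport problems.

\subsection{Exact coverage and efficiency}

Let $\cE=\{\eta\in\cM\times[0,\infty)^2:F(\tau^+,\eta)=0\}$ be the set of optimal multipliers.

\begin{condition}\label{c:reg}
The conditional law of $Y$ given $(X,Z)$ has no atoms, and $\cE$ is nonempty.
\end{condition}

Condition \ref{c:reg} implies Condition \ref{c:nd}. By Lemma \ref{l:smooth} below, it also implies that a unique $Q^+\in\cQ$ attains $\tau^+$, and that $\beta\mapsto P\psi_{\tau^+,\eta,\beta}$ has a gradient $\Gamma_\eta$ at $\beta_0$. Define
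\[
\kappa^+=\kappa(Q^+),\qquad\iota(O)=J^{-1}s(X)\{Z-e(X;\beta_0)\},\qquad h_\eta=\psi_{\tau^+,\eta,\beta_0}+\Gamma_\eta^\top\iota .
\]
Regard $\beta_0$ and $\tau^+$ as functionals of $P$. We say that $\tau^+$ is pathwise differentiable with efficient influence function $\chi$ if $P\chi=0$, $P\chi^2<\infty$, and $\tau^+$ has derivative $P(u\chi)$ at $\theta=0$ along every path $dP_\theta=(1+\theta u)\,dP$ with $u$ bounded and $Pu=0$.

\begin{theorem}\label{thm:exact}
Suppose that Assumption \ref{a:model} and Conditions \ref{c:mom}, \ref{c:class} and \ref{c:reg} hold, and let $\hat\eta$ come from \eqref{eq:train}.
\begin{enumerate}
\item[(i)] $\UB_\alpha-\tau^+=O_P(n^{-1/2})$ and $\Pr(\tau^+>\UB_\alpha)\to\alpha$.
\item[(ii)] Suppose that $\tau^+$ is pathwise differentiable. Then $\chi=h_\eta/\kappa^+$ for every $\eta\in\cE$, and, with $\Phi$ the standard normal distribution function,
\[
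\UB_\alpha=\tau^++\Pn\chi+\Phi^{-1}(1-\alpha)(P\chi^2/n)^{1/2}+o_P(n^{-1/2}).
\]
This expansion also holds without splitting, when all the data serve as both the training and the inference sample.
\end{enumerate}
\end{theorem}

The full-sample bound in (ii) is first-order equivalent to the Wald bound of an efficient estimator. Part (i) assumes neither a unique optimal multiplier nor a rate for estimating one. The hypotheses of both parts can be checked directly for stratified data.

\begin{proposition}\label{prop:prim}
Suppose that Condition \ref{c:mom} holds, $X$ takes finitely many values, the logistic model is correct, and $\Lambda_1,\Lambda_0>1$. Suppose that each conditional law of $Y$ given $(X,Z)$ is equivalent to Lebesgue measure on a bounded interval. With $\cM$ from \eqref{eq:M}, Condition \ref{c:reg} holds for every $(\delta_1,\delta_0)\in(0,1)^2$, and $\tau^+$ is pathwise differentiable for almost every such pair.
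\end{proposition}

\section{Illustration}

The gain from calibration can be large even without exceptional units. Let $X=\pm1$ with equal probability, let $Z$ be an independent fair coin, and let $Y=ZX$. Take $\delta_z=0$ and $\Lambda_z=\Lambda$. With $k_x=\E_Q\{Z(1-p)\mid X=x\}$, the effect is $(k_1-k_{-1})/(k_1+k_{-1})$.

Balancing all functions of $X$ lets $k_x$ range from $1/\{2(1+\Lambda)\}$ to $\Lambda/\{2(1+\Lambda)\}$, since the treated and control units of a stratum can be given a common weight. Calibration forces $k_x=\E_Q\{p(1-p)\mid X=x\}$. This ranges from $\Lambda/(1+\Lambda)^2$, when $W=\pm\log\Lambda$ with equal probability, to $1/4$, when $W=0$. The two population upper bounds are therefore
\[
\frac{\Lambda-1}{\Lambda+1}\qquad\text{and}\qquad\tau^+=\frac{(\Lambda-1)^2}{\Lambda^2+6\Lambda+1}.
\]
At $\Lambda=2$ they are $1/3$ and $1/17$. Their ratio tends to infinity as $\Lambda\downarrow1$.

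\section{Discussion}

Three limits of our results should be noted. First, the guarantees concern one choice of $(\Lambda_z,\delta_z)$ at a time. The bounds of \citet{CL25} also support statements that are simultaneous over these parameters, and we have not proved an analogue. Second, their Theorems 1 and 2 treat general estimating equations, whereas we use the specific form of the overlap-weighted effect. Third, with continuous covariates or unbounded outcomes, the existence of an optimal multiplier in $\cM$ is an assumption. Without it we obtain coverage and convergence to $\tau^+$, but not the root-$n$ rate.

The program \eqref{eq:train} is infinite-dimensional and would be solved in practice over a finite basis. Theorem \ref{thm:valid} shows that this approximation does not affect coverage, and bounds its effect on the length. We have not studied the finite-sample behavior of the method.

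\newpage
\begin{center}\bf\LARGE Supplementary Material\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\renewcommand{\thelemma}{A\arabic{lemma}}

\section{Conventions and basic bounds}

The symbols $o_P$ and $O_P$ refer to the joint law of the data and the bootstrap weights, in outer probability where needed. We write $\Pr_\bs$ for probability given the data. By Markov's inequality, an event whose probability tends to zero has $\Pr_\bs$-probability $o_P(1)$. The constant $C$ may change from line to line.

The function $\phi$ is continuous in $w$ except at $\pm\log\Lambda_z$. Hence $\psi$ is a supremum over these points and the rationals. It is therefore measurable, and for each $\epsilon>0$ there is a measurable $\epsilon$-maximizer $w(o)$. Since $(z-p)(z-\frac12)=|z-p|/2$, the function $\psi$ is $\frac12$-Lipschitz in $t$. It is $1$-Lipschitz in $\eta$ for $|\cdot|$. For bounded $t$, uniformly in $w$ and $\beta$,
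\begin{equation}\label{eq:der}
\|\partial_\beta^j\phi\|\le C(1+|y|+|\eta|)\|s(x)\|^j\qquad(j=0,1,2).
\end{equation}

\section{Proof of Theorem \ref{thm:id}}

First, we identify the possible values of $\tow$. Under Assumption \ref{a:model}, the law $Q$ of $(O,W^\star)$ satisfies \eqref{eq:Q}. Conditioning on $(X,U)$ gives $\kappa(Q)=\E\{e_\star(1-e_\star)\}$ and $\tau(Q)=\tow$. Conversely, let $Q\in\cQ$. Draw $(X,W)$ from $Q$ and set $U=\expit W$. Given $(X,W)$, draw independently $Z\sim\text{Bernoulli}\{p(X,W)\}$ and $Y(z)$ from the $Q$-law of $Y$ given $(X,W,Z=z)$, taking $Y(z)=0$ where $Z=z$ has conditional probability zero. By calibration, $(O,W)\sim Q$ and $W^\star=W$. This law satisfies Assumption \ref{a:model}, induces $P$, and has $\tow=\tau(Q)$.

Second, we establish compactness. The set $\cK$ is convex, tight and weakly closed, hence weakly compact. Let $f(o,w)$ be measurable in $o$ and continuous in $w$, with $P\sup_w|f|<\infty$. Then $f$ is an integrable map into the separable space $C(\cW)$. It is therefore a limit, for the seminorm $P\sup_w|\cdot|$, of finite sums of bounded continuous products $a(o)b(w)$. The approximation of $\E_Qf$ is uniform over $\cK$, so $Q\mapsto\E_Qf$ is continuous. The indicator $\I\{|w|>\log\Lambda_z\}$ is an increasing limit of continuous functions. It follows that $Q\mapsto\E_Q\phi$ is upper semicontinuous, and that the second requirement in \eqref{eq:Q} defines a closed convex set.

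Calibration is equivalent to $\E_Q\{(Z-p)m\}=0$ for all products $m=\I_A(x)b(w)$ with $b$ continuous. By density, it is equivalent to the same equation for all $m$ in a rich space. Thus $\cQ$ is nonempty, convex and compact. For $Q\in\cQ$ we have $Q(|W|<\infty)>0$ because some $\delta_z<1$, so $\kappa(Q)>0$. Continuity of $\kappa$ and $\tau$ on $\cQ$ now gives (i).

Third, we prove \eqref{eq:dual}. We use the theorem of \citet{Sion58}: infimum and maximum can be exchanged for a function that is concave and upper semicontinuous on a compact convex set in one argument, and convex and lower semicontinuous on a convex set in the other. Apply it to $\E_Q\phi(O,W;t,\eta,\beta_0)$, which is affine in $Q$ and in $\eta$. Measurable $\epsilon$-maximizers show that $\max_{Q\in\cK}\E_Q\phi=F(t,\eta)$. If $Q$ is not calibrated, scaling a suitable $m$ gives $\inf_\eta\E_Q\phi=-\infty$. If $Q$ is calibrated, then
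\begin{equation}\label{eq:weak}
\E_Q\phi=\kappa(Q)\{\tau(Q)-t\}-\sum_z\lambda_z\E_Q[\I\{Z=z\}B_z(W)],
\end{equation}
where the first term is read as zero if $\kappa(Q)=0$. The infimum of \eqref{eq:weak} over $\eta$ is its first term if $Q\in\cQ$, and $-\infty$ otherwise. This proves \eqref{eq:dual}. Finally,
\begin{equation}\label{eq:V}
V(\tau^+)=0,\qquad V(\tau^+-\epsilon)\ge\kappa_{\min}\epsilon,\qquad V(\tau^++\epsilon)\le-\kappa_{\min}\epsilon\qquad(\epsilon>0),
\end{equation}
so $\tau^+$ is the unique root. \qed

\section{Proof of Theorem \ref{thm:valid}}

We use two lemmas. The first collects standard facts.

\begin{lemma}\label{l:clt}
Assume Condition \ref{c:mom}.
\begin{enumerate}
\item[(i)] $\tilde\beta-\beta_0$ and $\hat\beta_\bs-\beta_0$ are $O_P(n^{-1/2})$, and $\hat\beta_\bs-\beta_0=\Pb\iota+O_P(n^{-1})$.
\item[(ii)] Let $f_n$ be nonrandom functions with $Pf_n=0$, $Pf_n^2=1$ and $Pf_n^4=o(n)$. Then $\sqrt n\,\Pn f_n$ converges in law to $N(0,1)$, and $\sup_r|\Pr_\bs\{\sqrt n(\Pb-\Pn)f_n\le r\}-\Phi(r)|=o_P(1)$.
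\end{enumerate}
\end{lemma}

\begin{proof}
For any $f$,
\begin{equation}\label{eq:var}
\E\{(\Pb-P)f\}^2\le2Pf^2/n .
\end{equation}
At $\beta_0$, the bootstrap score is therefore $O_P(n^{-1/2})$ and the Hessian is $-J+O_P(n^{-1/2})$. Third derivatives are bounded everywhere by $C\,\Pb\|s\|^3=O_P(1)$. Concavity gives the root-$n$ rate, and Taylor expansion of the score gives the remainder. The same argument applies to $\tilde\beta$.

For (ii), $P|f_n|^3\le(Pf_n^4)^{1/2}=o(\sqrt n)$, so $\Pn|f_n|^3=o_P(\sqrt n)$. By Chebyshev's inequality, the sample variance of $f_n$ tends to one. Apply the Berry--Esseen bound under $P$ and under $\Pn$.
\end{proof}

The second lemma shows that every nearly optimal multiplier has a variance and a slope bounded away from zero, however large it is.

\begin{lemma}\label{l:nd}
Under Assumption \ref{a:model} and Conditions \ref{c:mom} and \ref{c:nd}, there are $c_0,c_1>0$ such that every multiplier with $\mu\equiv F(\tau^+,\eta)\le c_0$ satisfies
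\begin{enumerate}
\item[(i)] $\sd\{\psi_{\tau^+,\eta,\beta_0}(O)+a(X,Z)\}\ge c_0$ for every square integrable $a$;
\item[(ii)] $F(\tau^++\epsilon,\eta)\le\mu-c_1\epsilon$ for $0<\epsilon\le1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(O,W)\sim Q^+$, where $Q^+\in\cQ$ attains $\tau^+$. Given $(X,Z)$, let $Y'$ be a copy of $Y$ that is independent of $(Y,W)$, and put $S'=(2Z-1)Y'$. By Condition \ref{c:nd} and \eqref{eq:Q}, the event $\{S<\bar S,\ |W|<\infty\}$ has positive probability. Hence
\[
2c_0\equiv\E\{|Z-p(X,W)|(S'-S)_+\}>0 .
\]
Write $\psi$ and $\psi'$ for $\psi_{\tau^+,\eta,\beta_0}$ at $(X,Z,Y)$ and $(X,Z,Y')$, and $\phi$ for $\phi(O,W;\tau^+,\eta,\beta_0)$. Using $W$ as a candidate in the maximum that defines $\psi'$ gives
\[
(\psi'-\psi)+(\psi-\phi)\ge|Z-p(X,W)|(S'-S).
\]
Here $\psi-\phi\ge0$, and its mean is at most $\mu$ because $\E\phi\ge0$ by \eqref{eq:weak}. Taking positive parts yields
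\begin{equation}\label{eq:pos}
\E(\psi'-\psi)_+\ge2c_0-\mu\ge c_0 .
\end{equation}
By exchangeability the left side is $\frac12\E|(\psi'+a)-(\psi+a)|\le\sd(\psi+a)$, which proves (i).

For (ii), note that $\psi_{t,\eta,\beta_0}(O)=\Psi(S-t/2)$, where $\Psi$ depends on $(X,Z)$ and is convex, nondecreasing and $1$-Lipschitz. Let $\Delta=\Psi(S'-\tau^+/2)-\Psi(S'-\tau^+/2-\epsilon/2)$. Then $0\le\Delta\le\epsilon/2$ and $\E\Delta=\mu-F(\tau^++\epsilon,\eta)$. Monotonicity gives $\psi'-\psi\le\Delta$ when $S'-S\le\epsilon/2$. Otherwise convexity gives $\psi'-\psi\le2(S'-S)\Delta/\epsilon$. Put $K=\E(1+2|S'-S|)^2$. By \eqref{eq:pos} and the Cauchy--Schwarz inequality,
\[
c_0^2\le\epsilon^{-2}K\,\E\Delta^2\le K\,\E\Delta/(2\epsilon).
\]
Thus (ii) holds with $c_1=2c_0^2/K$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:valid}]
With probability tending to one, $|\hat\eta|$ lies below a nonrandom sequence of order $o(n^{1/4})$. After conditioning on the training sample, it suffices to treat an arbitrary nonrandom sequence $\eta_n$ with $R_n\equiv1+|\eta_n|=o(n^{1/4})$. Put $\mu_n=F(\tau^+,\eta_n)$, which is nonnegative by \eqref{eq:dual}. For the second claim we may likewise assume $\mu_n\to0$. By \eqref{eq:der}, \eqref{eq:var} and Lemma \ref{l:clt}(i), every bounded nonrandom sequence $t_n$ satisfies
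\begin{equation}\label{eq:crude}
\Pb\psi_{t_n,\eta_n,\hat\beta_\bs}=F(t_n,\eta_n)+O_P(R_nn^{-1/2}).
\end{equation}

Let $T_\bs=\Pb\psi_{\tau^+,\eta_n,\hat\beta_\bs}$. The criterion in \eqref{eq:boot} is continuous and nonincreasing in $t$, and the bootstrap law has finite support. Hence $\UB_\alpha<\tau^+$ if and only if $\Pr_\bs(T_\bs<0)\ge1-\alpha$. Along a subsequence with $\mu_n>c_0$, this event has vanishing probability by \eqref{eq:crude}. We may therefore assume $\mu_n\le c_0$.

Let $w_n(o)$ be a measurable $n^{-1}$-maximizer of $\phi(o,\cdot\,;\tau^+,\eta_n,\beta_0)$. Put
\[
\Gamma_n=\E\,\partial_\beta\phi(O,w_n(O);\tau^+,\eta_n,\beta_0),\qquad h_n=\psi_{\tau^+,\eta_n,\beta_0}+\Gamma_n^\top\iota .
\]
We bound the maximum below by its value at $w_n$ and expand in $\beta$ with $w_n$ fixed. By \eqref{eq:der}, \eqref{eq:var} and Lemma \ref{l:clt}(i),
\[
T_\bs\ge\Pb\phi(\cdot,w_n(\cdot);\tau^+,\eta_n,\hat\beta_\bs)=\Pb h_n+O_P(R_n/n).
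\]
We have $Ph_n=\mu_n\ge0$ and $Ph_n^4\le CR_n^4=o(n)$. Since $\iota$ depends only on $(X,Z)$, Lemma \ref{l:nd}(i) gives $\sigma_n\equiv\sd(h_n)\ge c_0$. Lemma \ref{l:clt}(ii) thus applies to $(h_n-\mu_n)/\sigma_n$. With $\xi_n=\sqrt n(\Pn-P)h_n/\sigma_n$, it gives
\[
\Pr{}_\bs(T_\bs<0)\le\Phi(-\xi_n)+o_P(1),
\]
and $\Phi(-\xi_n)$ is asymptotically uniform. This proves the coverage statement.

Now let $r_n=\mu_n+R_nn^{-1/2}\to0$, and take any $K_n\to\infty$ with $K_nr_n\to0$. Lemma \ref{l:nd}(ii) and \eqref{eq:V} give
\[
F(\tau^++K_nr_n,\eta_n)\le r_n-c_1K_nr_n,\qquad F(\tau^+-K_nr_n,\eta_n)\ge\kappa_{\min}K_nr_n .
\]
By \eqref{eq:crude}, $|\hat\tau_\bs-\tau^+|\le K_nr_n$ with probability tending to one, and the same then holds for $\UB_\alpha$. As $K_n$ can diverge arbitrarily slowly, $\UB_\alpha-\tau^+=O_P(r_n)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

In this section and the next, multipliers belong to $\cM\times[0,\infty)^2$, and their convergence refers to $|\cdot|$. The balls $\{\|\eta\|\le R\}$ are then compact, and $\|\cdot\|$ is lower semicontinuous.

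\begin{lemma}\label{l:donsker}
Assume Conditions \ref{c:mom} and \ref{c:class}, and restrict $(t,\beta)$ to a bounded set. The class of all $\psi_{t,\eta,\beta}/(1+\|\eta\|)$ is $P$-Donsker. So is the class of all $\psi_{t,\eta,\beta}$ with $\|\eta\|\le R$, and its members are continuous in $L^2(P)$ as functions of $(t,\eta,\beta)$.
\end{lemma}

\begin{proof}
Put $a=1/(1+\|\eta\|)$. The function $a\psi_{t,\eta,\beta}$ is obtained by replacing $(y,t,\eta)$ with $(ay,at,a\eta)$, and $\|a\eta\|\le1$. By \eqref{eq:der} it is Lipschitz in $(a,at,a\eta,\beta)$, with the square integrable constant $C(1+|y|)(1+\|s(x)\|)$. Its log bracketing numbers in $L^2(P)$ are therefore $O(\epsilon^{-\nu}+\log\epsilon^{-1})$, and a finite bracketing integral implies the Donsker property \citep[Theorems 2.7.11 and 2.5.6]{VW96}. The same argument with $a=1$ handles the second class.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
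Let $\rho=N^{-1/2}$. By Lemmas \ref{l:clt}(i) and \ref{l:donsker} and \eqref{eq:der}, there is $A=O_P(1)$ such that $|\Pt\psi_{t,\eta,\tilde\beta}-F(t,\eta)|\le\rho A(1+\|\eta\|)$ for all $\eta$ and all $|t-\tau^+|\le1$. Put $A'=A+A^2/2$, so that $A(1+r)\le A'+r^2/2$. For these $t$ and $\eta$,
\begin{equation}\label{eq:sand}
F(t,\eta)+\tfrac12\rho\|\eta\|^2-\rho A'\le L(t,\eta)\le F(t,\eta)+\tfrac32\rho\|\eta\|^2+\rho A' .
\end{equation}

Fix $\epsilon\in(0,1)$. By \eqref{eq:dual} and \eqref{eq:V}, some fixed $\eta_\epsilon$ has $F(\tau^++\epsilon,\eta_\epsilon)<0$. Hence $(\tau^++\epsilon,\eta_\epsilon)$ is feasible with probability tending to one. For $t\le\tau^+-\epsilon$ and any $\eta$, we have $L(t,\eta)\ge L(\tau^+-\epsilon,\eta)\ge\kappa_{\min}\epsilon-\rho A'$. So, with probability tending to one, no such $t$ is feasible. On these events, the feasible points with $t\le\tau^++\epsilon$ have bounded $\|\eta\|$, by \eqref{eq:sand} and $F\ge V$. They form a nonempty compact set because $L$ is lower semicontinuous. A solution therefore exists, and $\hat t\to\tau^+$ in probability.

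Feasibility of the solution and \eqref{eq:sand} give $F(\hat t,\hat\eta)+\frac12\rho\|\hat\eta\|^2\le\rho A'$. By \eqref{eq:V} and the Lipschitz property in $t$,
\begin{equation}\label{eq:basic}
\kappa_{\min}(\tau^+-\hat t)\le\rho A',\qquad F(\tau^+,\hat\eta)+\tfrac12\rho\|\hat\eta\|^2\le\rho A'+\tfrac12|\hat t-\tau^+| .
\end{equation}
The first inequality completes (i). Since $F(\tau^+,\cdot)\ge0$, the second gives $F(\tau^+,\hat\eta)=o_P(1)$ and $|\hat\eta|\le\|\hat\eta\|=o_P(n^{1/4})$. Part (ii) follows from Theorem \ref{thm:valid} and $\tow\le\tau^+$.
\end{proof}

\section{Proof of Theorem \ref{thm:exact}}

We first prove a uniform envelope theorem. Its use below follows the usual analysis of optimal values of stochastic programs \citep{Sha91}.

\begin{lemma}\label{l:smooth}
Under the hypotheses of Theorem \ref{thm:exact}, for each $\eta$ the function $\phi(O,\cdot\,;\tau^+,\eta,\beta_0)$ almost surely has a unique maximizer $w_\eta(O)$. There are continuous maps $\eta\mapsto\kappa_\eta$ and $\eta\mapsto\Gamma_\eta$ such that, uniformly over $\|\eta\|\le R$,
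\[
P\psi_{t,\eta,\beta}=F(\tau^+,\eta)-\kappa_\eta(t-\tau^+)+\Gamma_\eta^\top(\beta-\beta_0)+o(|t-\tau^+|+\|\beta-\beta_0\|).
\]
For every $\eta\in\cE$, the law of $(O,w_\eta(O))$ is the unique $Q^+\in\cQ$ attaining $\tau^+$, and $\kappa_\eta=\kappa^+$.
\end{lemma}

\begin{proof}
For fixed $(x,z)$, the function $\psi$ is convex in $y$, and each maximizer $w$ yields the subgradient $z-p(x,w)$. Since $p(x,\cdot)$ is injective, the maximizer is unique for all but countably many $y$. These $y$ have conditional probability zero. Let $(-\kappa_\eta,\Gamma_\eta)$ be the mean of the gradient of $\phi$ in $(t,\beta)$, evaluated at $(\tau^+,\beta_0)$ and $w_\eta(O)$. This gradient has components $-|z-p|/2$ and
\begin{equation}\label{eq:grad}
-p(1-p)\{y-t(z-\tfrac12)-m+\lambda_1B_1-\lambda_0B_0\}s(x).
\end{equation}

Let $(t_k,\eta_k,\beta_k)\to(\tau^+,\eta,\beta_0)$. Fix $o$ at which $w_\eta(o)$ is unique, and let $w_k$ maximize $\phi(o,\cdot\,;t_k,\eta_k,\beta_k)$. These functions converge uniformly in $w$, so $w_k$ is a maximizing sequence for their limit. Upper semicontinuity and uniqueness give $w_k\to w_\eta(o)$. The sum of the two terms $\lambda_1pB_1$ and $\lambda_0(1-p)B_0$ at $w_k$ must then converge to its value at $w_\eta(o)$. Both terms are lower semicontinuous, so each converges. By \eqref{eq:grad}, the gradient at $(w_k,\eta_k)$ and at any $(t_k',\beta_k')\to(\tau^+,\beta_0)$ converges to the gradient at $(w_\eta(o),\eta,\tau^+,\beta_0)$. Dominated convergence shows that $\kappa_\eta$ and $\Gamma_\eta$ are continuous.

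The difference $\psi_{t_k,\eta_k,\beta_k}(o)-\psi_{\tau^+,\eta_k,\beta_0}(o)$ lies between the increments of $\phi$ at a maximizer for the first term and at a maximizer for the second. The preceding paragraph applies to both sequences of maximizers. The mean value theorem and dominated convergence, using \eqref{eq:der}, give the expansion along the sequence. Compactness of the ball gives uniformity.

Finally, let $\eta\in\cE$ and let $Q\in\cQ$ attain $\tau^+$. By \eqref{eq:weak}, $0\le\E_Q\phi\le F(\tau^+,\eta)=0$. Thus $W=w_\eta(O)$ almost surely under $Q$, which proves the last claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:exact}]
The first three steps do not use independence of the two samples.

First, we bound the solution of \eqref{eq:train}. Fix $\eta^*\in\cE$. By Lemma \ref{l:nd}(ii) and \eqref{eq:sand}, $L(\tau^++\epsilon,\eta^*)\le-c_1\epsilon+O_P(\rho)$ uniformly over $0<\epsilon\le1$. Hence $\hat t\le\tau^++O_P(\rho)$. Then \eqref{eq:basic} gives
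\[
\hat t-\tau^+=O_P(\rho),\qquad\|\hat\eta\|=O_P(1),\qquad F(\tau^+,\hat\eta)=O_P(\rho).
\]
For any $R,\epsilon>0$ there is $\epsilon'>0$ with the following property: whenever $\|\eta\|\le R$ and $F(\tau^+,\eta)\le\epsilon'$, some $\bar\eta\in\cE$ has $|\bar\eta-\eta|\le\epsilon$ and $\|\bar\eta\|\le\|\eta\|+\epsilon$. Otherwise a sequence of counterexamples with $\epsilon'\to0$ would have a convergent subsequence, whose limit would serve as $\bar\eta$ for its late terms. We can therefore choose a random $\bar\eta\in\cE$ with
\begin{equation}\label{eq:bar}
|\bar\eta-\hat\eta|=o_P(1),\qquad\|\bar\eta\|\le\|\hat\eta\|+o_P(1).
\end{equation}

Second, we show that $F(\tau^+,\hat\eta)=o_P(n^{-1/2})$. The empirical process of a Donsker class and its bootstrap version are asymptotically equicontinuous \citep[Section 2.1.2 and Theorem 3.6.1]{VW96}. Lemmas \ref{l:donsker} and \ref{l:smooth} thus give, for $\mathbb{M}=\Pt$ and $\mathbb{M}=\Pb$,
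\begin{equation}\label{eq:exp}
\mathbb{M}\psi_{t,\eta,\beta}=\mathbb{M}\psi_{\tau^+,\eta,\beta_0}-\kappa_\eta(t-\tau^+)+\Gamma_\eta^\top(\beta-\beta_0)+o_P(n^{-1/2}),
\end{equation}
uniformly over $\|\eta\|\le R$ and $|t-\tau^+|+\|\beta-\beta_0\|\le Rn^{-1/2}$. Since $\hat t$ is minimal and $L$ is continuous in $t$, we have $L(\hat t,\hat\eta)\le0\le L(\hat t,\bar\eta)$. Expand both sides by \eqref{eq:exp}. By \eqref{eq:bar} and continuity, their linear terms differ by $o_P(n^{-1/2})$. Hence
\[
0\le F(\tau^+,\hat\eta)\le(\Pt-P)(\psi_{\tau^+,\bar\eta,\beta_0}-\psi_{\tau^+,\hat\eta,\beta_0})+\rho(\|\bar\eta\|^2-\|\hat\eta\|^2)+o_P(n^{-1/2}).
\]
By equicontinuity and \eqref{eq:bar}, the right side is at most $o_P(n^{-1/2})$.

Third, we expand $\hat\tau_\bs$. We have $\kappa_{\hat\eta}=\kappa^++o_P(1)$. By \eqref{eq:exp} and Lemma \ref{l:clt}(i), the criterion in \eqref{eq:boot} at $t=\tau^++r/\sqrt n$ equals $\Pb h_{\hat\eta}-\kappa^+r/\sqrt n+o_P(n^{-1/2})$, uniformly over bounded $r$. Also $Ph_{\hat\eta}=F(\tau^+,\hat\eta)=o_P(n^{-1/2})$ and $(\Pb-P)h_{\hat\eta}=O_P(n^{-1/2})$. Monotonicity in $t$ yields
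\begin{equation}\label{eq:lin}
\kappa^+(\hat\tau_\bs-\tau^+)=(\Pn-P)h_{\hat\eta}+(\Pb-\Pn)h_{\hat\eta}+o_P(n^{-1/2}).
\end{equation}

To prove (i), condition on the training sample, and let $\hat\sigma$ be the standard deviation of $h_{\hat\eta}$ under $P$. It is $O_P(1)$, and by Lemma \ref{l:nd}(i) it is at least $c_0$ with probability tending to one. Lemma \ref{l:clt}(ii) and \eqref{eq:lin} give
\[
\kappa^+\sqrt n(\UB_\alpha-\tau^+)=\hat\sigma\{\xi_n+\Phi^{-1}(1-\alpha)\}+o_P(1),
\]
where $\xi_n=\sqrt n(\Pn-P)h_{\hat\eta}/\hat\sigma$ is asymptotically standard normal. This is (i).

To prove (ii), let $\beta_\theta$ and $\tau_\theta$ be the values of $\beta_0$ and $\tau^+$ at $P_\theta$. The implicit function theorem gives $\beta_\theta=\beta_0+\theta P(u\iota)+o(\theta)$. Whenever $\tau_\theta-\tau^+=O(\theta)$, Lemma \ref{l:smooth} gives, uniformly over $\|\eta\|\le R$,
\begin{equation}\label{eq:path}
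P_\theta\psi_{\tau_\theta,\eta,\beta_\theta}=F(\tau^+,\eta)-\kappa_\eta(\tau_\theta-\tau^+)+\theta P(uh_\eta)+o(\theta).
\end{equation}
The left side is nonnegative by Theorem \ref{thm:id} applied to $P_\theta$. For $\eta\in\cE$ we obtain $\theta P\{u(h_\eta-\kappa^+\chi)\}\ge o(\theta)$ for both signs of $\theta$ and all $u$. Both $h_\eta$ and $\chi$ have mean zero, so $h_\eta=\kappa^+\chi$. By \eqref{eq:bar} and equicontinuity, $h_{\hat\eta}$ in \eqref{eq:lin} can be replaced by $h_{\bar\eta}=\kappa^+\chi$, with or without splitting. Applying Lemma \ref{l:clt}(ii) to this fixed function finishes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:prim}}

First, we show that for each path and all small $\theta$, an optimal multiplier for $P_\theta$ exists in a ball $\{\|\eta\|\le R\}$ with $R$ free of $\theta$. Under $P_\theta$, the choice $W=\logit P_\theta(Z=1\mid X)-\beta_\theta^\top s(X)$ is calibrated. It has no exceptional units for small $\theta$, because $\Lambda_z>1$. Theorem \ref{thm:id} therefore applies to $P_\theta$, and $\tau_\theta$ is bounded since $Y$ is. Consider any multiplier with $P_\theta\psi_{\tau_\theta,\eta,\beta_\theta}\le1$. Applying \eqref{eq:weak} to this $W$ gives $\sum_z\lambda_z\delta_zP_\theta(Z=z)\le C$, so $\lambda_1$ and $\lambda_0$ are bounded.

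We regularize $m$ by a conjugation step like the $c$-transform of optimal transport. Fix $x$ and use $p\in[0,1]$ in place of $w$. Write $c(p)=\lambda_1pB_1+\lambda_0(1-p)B_0$ and $r=y-\tau_\theta(z-\frac12)$, so that $|r|\le K$ for a constant $K$. Define
\[
f_z(r)=\max_p[(z-p)\{r-m(p)\}-c(p)],\qquad A_z(p)=\sup_{|r|\le K}\{(z-p)r-f_z(r)\}.
\]
Then $A_z(p)\le(z-p)m(p)+c(p)$, and hence $pA_1+(1-p)A_0\le c$. The function $\check m=A_1-A_0$ is $2K$-Lipschitz and satisfies $(z-p)\check m+pA_1+(1-p)A_0=A_z$. Therefore
\[
(z-p)\{r-\check m(p)\}-c(p)\le(z-p)r-A_z(p)\le f_z(r),
\]
so replacing $m$ by $\check m$ does not increase $\psi$. After the replacement, the candidates $p=0$ and $p=1$ show that $\psi\ge\{-\check m(0)\}_+-C$ for treated units and $\psi\ge\{\check m(1)\}_+-C$ for controls. Every cell $(x,z)$ has probability bounded away from zero, so $\check m$ is uniformly bounded. As $p$ is uniformly Lipschitz in $\expit w$, the new multiplier agrees on the support of $X$ with a member of a fixed ball of $\cM\times[0,\infty)^2$. Compactness gives an optimal multiplier $\eta_\theta$ in that ball. The case $\theta=0$ gives Condition \ref{c:reg}.

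Second, we show that $h_\eta$ is the same for all $\eta\in\cE$, for almost every $(\delta_1,\delta_0)$. The bound $\tau^+$ is nondecreasing in each $\delta_z$, so both partial derivatives exist almost everywhere. Fix such a point and $\eta\in\cE$. Changing $\delta_1$ by $\epsilon$ adds $\epsilon\lambda_1p$ to $\phi$. Theorem \ref{thm:id} at the new $\delta_1$ and the envelope argument of Lemma \ref{l:smooth} give
\[
0\le\epsilon\{\lambda_1\E_{Q^+}p-\kappa^+\partial\tau^+/\partial\delta_1\}+o(\epsilon)
\]
for both signs of $\epsilon$. Since $\E_{Q^+}p=P(Z=1)>0$, this determines $\lambda_1$. The same argument determines $\lambda_0$.

Under $Q^+$, the variable $W$ is not constant given $X=x$. If it were, calibration would force $W=0$, so that $p=e\equiv e(x;\beta_0)$. In the notation above, $f_z(r_z)=(z-e)\{r_z-m(e)\}-c(e)$ would then hold for all $r_z$ in an interval. The inequality $pf_1(r_1)+(1-p)f_0(r_0)\ge p(1-p)(r_1-r_0)-c(p)$ holds for all $p$ and would be tight at $p=e$, near which $c$ is affine. Differentiating at $e$ would give
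\[
(1-e)r_1+er_0-m(e)=(1-2e)(r_1-r_0)-c'(e)
\]
for an interval of $r_1$. This is impossible because $e>0$.

Now let $\eta,\eta'\in\cE$. They share $\lambda_1$, $\lambda_0$ and the maximizer $W=w_\eta(O)$, so their functions $\psi$ differ by $(Z-p)(m'-m)(X,W)$. Both are Lipschitz in $y$ with derivative $Z-p(X,W)$ almost everywhere on the conditional support. The difference is therefore a function $a_Z(X)$. Its mean given $(X,W)$ is $pa_1(X)+(1-p)a_0(X)$, which vanishes by calibration. As $W$ is not constant given $X$, we get $a_1=a_0=0$. The two functions $\psi$ thus agree almost surely, and $p(1-p)(m'-m)=0$ at $(X,W)$. By \eqref{eq:grad}, $\Gamma_\eta=\Gamma_{\eta'}$. Hence $h_\eta=h_{\eta'}\equiv h$.

Third, we prove differentiability. Fix $\eta^*\in\cE$. Uniformly over a ball of multipliers, $P_\theta\psi_{\tau_\theta,\eta,\beta_\theta}=F(\tau_\theta,\eta)+O(\theta)$. The left side is nonnegative at $\eta^*$, so Lemma \ref{l:nd}(ii) and monotonicity give $\tau_\theta\le\tau^++C|\theta|$. It is zero at $\eta_\theta$, so \eqref{eq:V} gives $\tau_\theta\ge\tau^+-C|\theta|$. Thus \eqref{eq:path} applies, and all limit points of $\eta_\theta$ as $\theta\to0$ lie in $\cE$. Evaluating \eqref{eq:path} at $\eta^*$ gives $\kappa^+(\tau_\theta-\tau^+)\le\theta P(uh)+o(\theta)$. Evaluating it at $\eta_\theta$, and using $F(\tau^+,\eta_\theta)\ge0$, gives the reverse inequality. So $\tau^+$ is pathwise differentiable with $\chi=h/\kappa^+$. \qed

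\section{Proof of Theorem \ref{thm:gap} and Proposition \ref{prop:fail}}

\begin{proof}[\bf Proof of Theorem \ref{thm:gap}]
First, we construct a law that balances all functions of $X$ and has a value above $\tau^+$. Put $r=Y-\tau^+(Z-\frac12)$ and $G(Q)=\E_Q\{(Z-p)r\}$. This equals $\kappa(Q)\{\tau(Q)-\tau^+\}$ whenever $\kappa(Q)>0$. Let $Q^+\in\cQ$ attain $\tau^+$, so that $G(Q^+)=0$. Since $\E_{Q^+}\{Z(1-p)\}>0$, there are constants $c,M_0>0$ and a set $A$ with $P(X\in A)>0$ such that, for $x\in A$,
\[
b(x)\equiv\E_{Q^+}[Z(1-p)\I\{|r|\le M_0\}\mid X=x]\ge c,\qquad p(x,-\log\Lambda_1)\ge c .
\]
For $M>M_0$, let $a(x)=\I_A(x)\E_{Q^+}[Zp\,\I\{r>M\}\mid X=x]$ and $\bar a=\E a(X)$. Calibration gives $p>0$ for treated units, and their outcomes are unbounded above, so $\bar a>0$.

Take $0<\gamma\le c$, and modify $Q^+$ for the treated units with $X\in A$ as follows. If $r>M$, reset $W$ to $-\infty$ with probability $\gamma$. If $|r|\le M_0$, reset $W$ to $+\infty$ with probability $\gamma a(X)/b(X)$. Call the resulting law $Q'$. The first change raises $\E\{Z(1-p)\mid X\}$ by $\gamma a(X)$, and the second lowers it by the same amount. Hence
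\[
\E_{Q'}(Z-p\mid X)=0,\qquad G(Q')\ge\gamma\bar a(M-M_0).
\]
Each change adds at most $\gamma\bar a/c$ to the probability of being treated and exceptional. For the first change, this is because treated units in $A$ that were not already exceptional have $p\ge c$.

Let $Q_0$ be the law with $W=0$, which lies in $\cQ$ because the model is correct. Put
\[
\epsilon=\frac{3\gamma\bar a}{c\,\delta_1P(Z=1)},\qquad Q^\dagger=(1-\epsilon)Q'+\epsilon Q_0 .
\]
Choose $M$ with $(M-M_0)/2>3|G(Q_0)|/\{c\,\delta_1P(Z=1)\}$, and then $\gamma$ so small that $\epsilon\le1/2$. Then $G(Q^\dagger)>0$ and $\E_{Q^\dagger}(Z-p\mid X)=0$. The exceptional fraction under $Q^\dagger$ is below $\delta_1$ among treated units, and at most $(1-\epsilon)\delta_0$ among controls. Fix $\tau^\dagger$ strictly between $\tau^+$ and $\tau(Q^\dagger)$. It does not depend on $g$.

Second, we turn $Q^\dagger$ into a feasible point of the bootstrap program. Draw $W_i$ independently from $Q^\dagger(\cdot\mid O_i)$, and extend $\Pb$ to the pairs $(O_i,W_i)$. The binomial quantiles divided by $n_z$ tend to $\delta_z$, so the counting constraints hold with probability tending to one. Let $\bar g=(1,g^\top)^\top$, $e_\bs=e(X;\hat\beta_\bs)$ and $I=\I\{Z=1,W=0\}$. Define
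\[
D=\Pb[\{Z-p_{\hat\beta_\bs}(X,W)\}\bar g],\qquad H=\Pb\{Ie_\bs(1-e_\bs)\bar g\bar g^\top/\|\bar g\|\}.
\]
By the law of large numbers and Lemma \ref{l:clt}(i), $D=o_P(1)$. Also $H$ has a positive definite limit, since $\E(I\mid X)\ge\epsilon\,e(X;\beta_0)>0$. Thus $\varrho\equiv H^{-1}D=o_P(1)$.

For the units with $I=1$, replace the propensity score $e_\bs$ by $e_\bs+e_\bs(1-e_\bs)\varrho^\top\bar g/\|\bar g\|$. The imbalance becomes $D-H\varrho=0$, so the two groups have equal total weights and equal weighted means of $g$. The logits move by $O(\|\varrho\|)$, uniformly over units. As $\Lambda_1'>1$, the new point is feasible with probability tending to one. Its objective value is $\tau(Q^\dagger)+o_P(1)$. The bootstrap maximum therefore exceeds $\tau^\dagger$ with probability tending to one, and so does its quantile.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:fail}]
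Let $U$ and the coordinates $X_1,\ldots,X_d$ of $X$ be independent random signs. Put $Y(1)=Y(0)=U$ and $e_\star=\expit(-U\log\Lambda)$. Then $P(Z=1\mid X)=1/2$, $\beta_0=0$, $W^\star=-Y\log\Lambda$ and $\tow=0$. All variables are bounded, $0<e_\star<1$, and both $4J$ and the covariance matrix of $g(X)$ are identity matrices. The regularity conditions of \citet{CL25} therefore hold.

For a function $f$ of $O$, define
\[
A_z(f)=\Pb[\I\{Z=z\}\,|Z-p_{\hat\beta_\bs}(X,W^\star)|\,f].
\]
Feasible weights balance $X_j$, so the objective is unchanged when $Y$ is replaced by $Y-X_j$. This variable is zero or has the sign of $Y$. Over $|w_i|\le\log\Lambda$, the choice $w_i=W_i^\star$ therefore maximizes its weighted total among the treated and minimizes it among the controls. Consequently the bootstrap maximum is negative whenever
\begin{equation}\label{eq:event}
A_1(Y)<A_1(X_j)\quad\text{and}\quad A_0(Y)>A_0(X_j)\qquad\text{for some }j .
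\end{equation}

Let $k=e_\star(1-e_\star)=\Lambda/(1+\Lambda)^2$. By Lemma \ref{l:clt}(i), $\hat\beta_\bs=2\Pb\{(2Z-1)s(X)\}+O_P(n^{-1})$. Taylor expansion gives $A_z(X_j)=\Pb(X_ja_z)+o_P(n^{-1/2})$, where
\[
a_1=Z(1-e_\star)-k(2Z-1),\qquad a_0=(1-Z)e_\star+k(2Z-1).
\]
These two variables are linearly independent, because on $\{Z=1\}$ the second is a nonzero constant and the first is not constant. Unconditionally, $\sqrt n(\Pb-P)f$ is asymptotically normal with twice the covariance of $f$. Since $X$ is independent of $(Z,U)$, the pairs $\sqrt n\,(A_1(X_j),A_0(X_j))$, $1\le j\le d$, converge jointly to independent copies of a nondegenerate centered normal vector whose law is free of $d$. Similarly, $\sqrt n\,(A_1(Y),A_0(Y))$ converges to a centered normal vector $\xi$. Its law is also free of $d$, as only the intercept enters its expansion.

For $K>0$, let $q_K>0$ be the limiting probability that $\sqrt nA_1(X_j)>K$ and $\sqrt nA_0(X_j)<-K$. The probability that \eqref{eq:event} fails has limit superior at most $\Pr(\|\xi\|\ge K)+(1-q_K)^d$. Choose $K$ and then $d$ to make this at most $\alpha\epsilon$. The event $\UCL_\alpha\ge0$ requires \eqref{eq:event} to fail with $\Pr_\bs$-probability greater than $\alpha$. Markov's inequality gives $\limsup_n\Pr(\UCL_\alpha\ge0)\le\epsilon$.
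\end{proof}

\end{document}
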